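# Pseudo Data in Data-Adaptive Principal Component Analysis: A Short Proof of a Corrected Equivalence Theorem

Claude

*Autonomous unpublished manuscript*

This article revisits the theorem of Lim and Oh (2016) that a composite asymmetric Huber loss and least squares on pseudo data give asymptotically equal sums of component scores when $n\epsilon q^2\to0$. Here $n$ is the sample size, $q$ the number of components, and $\epsilon$ the largest leverage. We take the mean, loadings, and weights as given and nonrandom, and assume independent errors satisfying centering and regularity conditions. If the pseudo data are formed at the fit, the conclusion holds at the stated rate. If they are formed at the true signal, two examples show that the printed statement is false. After the loss is scaled to have mean curvature two, it holds at the stated rate up to a nonrandom drift. The drift is zero when the errors and the loss are symmetric, and negligible when $n^2\epsilon q^2\to0$. The proof uses only moment bounds and convexity.

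**Key Words:** Composite asymmetric Huber function; Convexity; Leverage; Principal component analysis; Pseudo data.

## 1. INTRODUCTION

### 1.1 Background

Principal component analysis can be written as a regression problem, and so it can be made robust by changing the loss. Consider $p$-dimensional observations

$$x_j=\mu+A\xi_j+e_j,\qquad j=1,\dots,n,$$

where $A$ is a $p\times q$ matrix with $A^TA=I_q$. Put $\Gamma=AA^T=(\gamma_{il})$ and $\epsilon=\max_i\gamma_{ii}$. Lim and Oh (2016) assign to the $j$th observation the loss $\rho_j=\sum_{k=1}^K w_{j,k}\rho_{\tau_k,c}$, with positive weights and $0<\tau_k<1$. Its components are determined by

$$\rho_{\tau,c}(0)=0,\qquad \rho_{\tau,c}'(u)=\{\tau\min(u_+,c)-(1-\tau)\min(u_-,c)\}/c,$$

where $c=1.345$ and $u_\pm=\max(\pm u,0)$. The robust score $\hat\xi_j$ minimizes $\sum_i\rho_j\{(x_j-\mu-A\zeta)_i\}$ over $\zeta\in\mathbb R^q$. Writing $\phi_j=\rho_j'/2$, applied coordinatewise, the pseudo data formed at $\zeta$ are

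$$\tilde x_j(\zeta)=\mu+A\zeta+\phi_j(x_j-\mu-A\zeta).$$

Let $\tilde\xi_j$ be the least-squares score of the pseudo data. Theorem 1 of Lim and Oh asserts that $n\epsilon q^2\to0$ implies

$$\|D_n\|_1\to0\ \text{ in probability},\qquad D_n=\sum_{j=1}^n(\hat\xi_j-\tilde\xi_j).\tag{1}$$

They describe this as an extension of Huber (1973), who treated a single regression under $\epsilon q^2\to0$. Huber's argument takes a Taylor expansion of a smooth estimating equation, controls the remainder uniformly on a ball of radius of order $\sqrt q$, and finds a root by Brouwer's theorem. Yohai and Maronna (1979) weakened the condition for asymptotic normality to $\epsilon q^{3/2}\to0$, and Mammen (1989) obtained a finer stochastic expansion. Cox (1983) and Oh, Nychka, and Lee (2007) used pseudo data in robust smoothing.

### 1.2 Motivation and Main Idea

The classical argument is poorly suited to (1). The function $\phi_j$ has corners, and an $\ell_1$ norm of a sum of $n$ remainders leaves little room to lose powers of $q$.

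Our proof evaluates the gradient of the robust criterion at just one point, the explicit estimator $\tilde\xi_j$. It has two steps: (i) this gradient has mean square $O(\epsilon q)$; (ii) a convex function with a small gradient and some local curvature has its minimizer nearby. Summing over independent observations then contributes a factor $n$, and passing to the $\ell_1$ norm a factor $q$. This gives exactly $n\epsilon q^2$. There is no expansion of $\phi_j$, no uniform linearization, and no fixed-point theorem.

The devices are familiar. Deleting one or two coordinates to create independence is used in robust regression by El Karoui et al. (2013) and Lei, Bickel, and El Karoui (2018); the latter also give the symmetry argument that we use. Localization by convexity appears in Hjort and Pollard (1993) and, together with local curvature of the Huber loss, in Sun, Zhou, and Fan (2020). Bias caused by asymmetric errors was already discussed by Huber (1973).

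The printed theorem leaves open where the pseudo data are formed, so we treat both the true signal and the fit. **At the true signal, (1) does not follow from the printed hypotheses.** For that case we prove a corrected statement with the same norm and rate, and show that neither correction can be omitted. We have not seen the online supplement of Lim and Oh. Our corrections concern the statement in their article, and our comparison of methods is with the argument of Huber that they extend.

Section 2 states the results and Section 3 gives the examples. The complete proofs follow Section 4.

## 2. EQUIVALENCE OF ROBUST AND PSEUDO DATA SCORES

### 2.1 Model and Conditions

We hold $\mu$ and $A$ at their true, nonrandom values. Some such convention is needed in (1). If $\mu$ is free, the change $(\mu,\xi_j)\mapsto(\mu-Av,\xi_j+v)$ leaves every fit unchanged and makes the sum of the scores arbitrary. If this freedom is removed by centering the scores, both sums in (1) are zero.

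The weights are nonrandom and the errors $e_{ij}$ are independent. The dimensions, loadings, weights, and error laws may vary with $n$. We assume that there are constants $L,\delta>0$ such that, for all $i,j,n$:

- **(A1)** $\phi_j$ is nondecreasing and $L$-Lipschitz, and $|\phi_j|\le L$.
- **(A2)** With probability at least $\delta$, the function $\phi_j$ has slope at least $\delta$ throughout $[e_{ij}-2\delta,\,e_{ij}+2\delta]$.
- **(A3)** $|E\phi_j(e_{ij}-t)+t|\le Lt^2$ for all real $t$.

Nothing else about the loss is used, and the errors need no moments. Minimizers exist because (A3) forces $\phi_j$ to take both signs. Below, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes constants depending only on $L$ and $\delta$.

For composite Huber losses with fixed $\tau_k$, bounded total weights, and uniformly bounded error densities, all three conditions follow from

$$E\rho_j'(e_{ij})=0,\qquad E\rho_j''(e_{ij})=2.\tag{2}$$

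Indeed, (A1) is immediate. The derivative of $E\phi_j(e_{ij}-t)$ is a bounded combination of $P(t<e_{ij}<t+c)$ and $P(t-c<e_{ij}<t)$. It is therefore Lipschitz, which gives (A3). Finally, (2) implies that $P(|e_{ij}|<c)\ge1/L$ and that the total weight is at least $2c$. With the density bound, these give (A2) for small $\delta$.

The first equation in (2) centers the errors. The second matches the scale of the loss to the factor $1/2$ in the pseudo data. When the errors within an observation are identically distributed, it can be arranged by rescaling that observation's weights, which does not change $\hat\xi_j$.

### 2.2 Pseudo Data Formed at the True Signal

Least squares applied to $\tilde x_j(\xi_j)$ gives

$$\tilde\xi_j=\xi_j+A^T\phi_j(e_j).\tag{3}$$

**Theorem 1.** *Assume (A1)–(A3), define $\tilde\xi_j$ by (3), and let $\hat\xi_j$ be any robust minimizers. There is a nonrandom vector $\beta_n$ with $\|\beta_n\|_1\le Cnq\sqrt\epsilon$ such that, for every $\eta>0$,*

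$$P(\|D_n-\beta_n\|_1>\eta)\le C(1+\eta^{-2})\,n\epsilon q^2.\tag{4}$$

*If the errors are symmetric about zero and each $\rho_j$ is even, then $\beta_n=0$.*

Thus, under $n\epsilon q^2\to0$, conclusion (1) holds if and only if $\|\beta_n\|_1\to0$. In particular, it holds at that rate in the symmetric case, and without symmetry when $n^2\epsilon q^2\to0$.

### 2.3 Pseudo Data Formed at the Fit

The score calculation that precedes the theorem of Lim and Oh, like their algorithm, forms the pseudo data at the current fit. In this reading, $\tilde\xi_j$ is the least-squares score of its own pseudo data:

$$\tilde\xi_j=A^T\{\tilde x_j(\tilde\xi_j)-\mu\}.\tag{5}$$

**Proposition 1.** *The solutions of (5) are exactly the robust minimizers. Suppose that (A1)–(A3) hold after each $\rho_j$ is multiplied by some positive constant. Then, for any choices of solutions and minimizers, $P(D_n\ne0)\le Cn\epsilon q$. In particular, $n\epsilon q^2\to0$ implies (1).*

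This version needs neither symmetry nor a particular scale for the weights.

## 3. NECESSITY OF THE CORRECTIONS

Both examples use (3), with $q=1$, $p=n^2$, and $A=p^{-1/2}(1,\dots,1)^T$. Hence $n\epsilon q^2=1/n\to0$. Let $\sigma_{ij}$ be independent fair signs and put $s_j=p^{-1}\sum_i\sigma_{ij}$. We take $K=1$. This is no restriction: $\rho_{\tau,c}$ is affine in $\tau$, so every composite loss is a multiple of a single $\rho_{\tau,c}$.

### 3.1 The Scale of the Weights

Take $\tau=1/2$ and total weight one, as in criterion (7) of Lim and Oh, and let $e_{ij}=c\sigma_{ij}/3$. All least-squares residuals lie in $(-c,c)$, where $\phi_j(u)=u/(4c)$. Therefore $\hat\xi_j=\xi_j+A^Te_j$ and

$$D_n=\Big(1-\frac1{4c}\Big)\frac{c}{3\sqrt p}\sum_{i,j}\sigma_{ij}.$$

By the central limit theorem, $D_n/\sqrt n$ has a nondegenerate normal limit. Without the scaling in (A3), then, (1) can fail even in the symmetric case.

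### 3.2 Asymmetry

Take $\tau=1/4$ and weight $4c$, so that $\phi_j(u)=u/2$ on $[0,c]$ and $\phi_j(u)=3u/2$ on $[-c,0]$. Put $d=c/5$, and let $e_{ij}$ equal $3d$ or $-d$ according as $\sigma_{ij}$ is $1$ or $-1$. For $-d\le t\le3d$,

$$\frac1p\sum_i\phi_j(e_{ij}-t)=\frac{3ds_j}{2}-\Big(1-\frac{s_j}2\Big)t.$$

The expectation is $-t$ on this interval, and (A1)–(A3) hold. The root $t=3ds_j/(2-s_j)$ lies in the interval. It is the only root, since its residuals lie in $(-c,c)$. Consequently,

$$\hat\xi_j-\tilde\xi_j=\sqrt p\Big(\frac{3ds_j}{2-s_j}-\frac{3ds_j}2\Big)=\frac{3d\sqrt p\,s_j^2}{2(2-s_j)}\ge\frac d{2n}\,ps_j^2.$$

The variables $ps_j^2$ are independent, with mean one and variance at most two. Hence $P(D_n>d/4)\to1$, and (1) fails although the scale is correct. Here $n^2\epsilon q^2=1$, so the condition $n^2\epsilon q^2\to0$ cannot be relaxed to boundedness.

## 4. CONCLUDING REMARKS

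Under (A1)–(A3), the rate $n\epsilon q^2\to0$ of Lim and Oh controls the random part of the difference between the summed scores, and one gradient evaluation per observation is enough to see this. With pseudo data at the true signal, asymmetry can add a drift that this rate does not control. With pseudo data at the fit, there is no drift. Our probability bounds do not cover loadings or weights estimated from the same observations.

## SUPPLEMENTARY MATERIALS: PROOFS

### S.1 One Observation

Assume (A1)–(A3), fix $j$, and drop it from the notation. Let $a_i^T$ be the $i$th row of $A$, so that $\gamma_{il}=a_i^Ta_l$. Since $\Gamma$ is an orthogonal projection of rank $q$, we have $\sum_l\gamma_{il}^2=\gamma_{ii}$, $\sum_i\gamma_{ii}=q$, and $|\gamma_{il}|\le\epsilon\le1$. Hence

$$\sum_i\gamma_{ii}^2\le\epsilon q,\qquad\sum_{i,l}|\gamma_{il}|^3\le\epsilon q.\tag{6}$$

Put $y=\phi(e)$ and $u=\Gamma y$. The $y_i$ are independent and bounded by $L$, and they are centered by (A3) at $t=0$. Expanding the powers of $u_i=\sum_l\gamma_{il}y_l$ gives

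$$Eu_i^2\le L^2\gamma_{ii},\qquad Eu_i^4\le3L^4\gamma_{ii}^2.\tag{7}$$

With $\tilde\xi$ as in (3), half the robust criterion at $\tilde\xi+\theta$ is the convex function

$$F(\theta)=\tfrac12\sum_i\rho(e_i-u_i-a_i^T\theta).$$

Its minimizers are the possible values of $\hat\xi-\tilde\xi$.

**Lemma 1.** $E\|\nabla F(0)\|^2\le C\epsilon q$.

*Proof.* Let $m_i(t)=E\phi(e_i-t)$ and $h_i(t)=\phi(e_i-t)-y_i-m_i(t)$. The random function $h_i$ depends only on $e_i$, is $2L$-Lipschitz, vanishes at zero, and has mean zero for each fixed $t$. Set $v_i=u_i-\gamma_{ii}y_i$, which does not involve $e_i$, and put $X_i=h_i(v_i)$. Since $A^Tu=A^Ty$,

$$-\nabla F(0)=A^T\{\phi(e-u)-y+u\}=A^TX+A^Tz,$$

where $z_i=h_i(u_i)-h_i(v_i)+m_i(u_i)+u_i$. By (A1) and (A3), $|z_i|\le2L^2\gamma_{ii}+Lu_i^2$. Thus (6) and (7) give $E\|A^Tz\|^2\le E\|z\|^2\le C\epsilon q$.

It remains to bound $E\|A^TX\|^2=\sum_{i,l}\gamma_{il}EX_iX_l$. On the diagonal,

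$$EX_i^2\le4L^2Ev_i^2\le4L^2Eu_i^2\le4L^4\gamma_{ii}.$$

For $i\ne l$, put $X_i'=h_i(v_i-\gamma_{il}y_l)$ and $X_l'=h_l(v_l-\gamma_{il}y_i)$. The variable $X_i'$ does not involve $e_l$, while $X_l$ and $X_l'$ integrate to zero over $e_l$. Hence $EX_i'X_l=EX_i'X_l'=0$. Likewise $EX_iX_l'=0$. Therefore

$$|EX_iX_l|=|E(X_i-X_i')(X_l-X_l')|\le4L^4\gamma_{il}^2.$$

By (6), $E\|A^TX\|^2\le8L^4\epsilon q$. $\square$

Let $\theta^*$ be the minimizer of $F$ with the smallest norm. Put $r=\theta^*$ if $\|\theta^*\|\le\delta$, and $r=\delta\theta^*/\|\theta^*\|$ otherwise.

**Lemma 2.** *We have $E\|r\|^2\le C\epsilon q$. With probability at least $1-C\epsilon q$, the vector $r$ is the only minimizer of $F$.*

*Proof.* Let $J_i$ be the indicator of the event in (A2), and let $H=\sum_iJ_ia_ia_i^T$. Then $EH\succeq\delta I$. By independence, the Frobenius norm satisfies $E\|H-EH\|_{\mathrm F}^2\le\sum_i\gamma_{ii}^2$. Consider the event

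$$G=\{H\succeq\delta I/2,\ \max_i|u_i|\le\delta\}.$$

Markov's inequality, (6), and (7) give

$$P(G^c)\le4\delta^{-2}E\|H-EH\|_{\mathrm F}^2+\delta^{-4}\sum_iEu_i^4\le C\epsilon q.$$

Suppose that $G$ occurs. On the ball $\|\theta\|\le\delta$, each argument $e_i-u_i-a_i^T\theta$ is within $2\delta$ of $e_i$. Thus $F(\theta)-\delta\,\theta^TH\theta/2$ is convex on this ball, and so is $F(\theta)-\delta^2\|\theta\|^2/4$. Since $r$ lies on the segment from zero to a minimizer,

$$0\ge F(r)-F(0)\ge-\|\nabla F(0)\|\,\|r\|+\delta^2\|r\|^2/4.$$

Hence $\|r\|\le4\delta^{-2}\|\nabla F(0)\|$ on $G$. As $\|r\|\le\delta$ always, Lemma 1 gives $E\|r\|^2\le C\epsilon q$.

By Markov's inequality again, $G\cap\{\|r\|<\delta\}$ has probability at least $1-C\epsilon q$. On this event $r=\theta^*$ and $F$ is strictly convex near $r$, so the minimizer is unique. $\square$

### S.2 Proof of Theorem 1

Construct $r_j$ as above for each observation, and put $\beta_n=\sum_jEr_j$. Lemma 2 and the inequality $\|\cdot\|_1\le\sqrt q\,\|\cdot\|$ give $\|\beta_n\|_1\le Cnq\sqrt\epsilon$. Each $r_j$ is a function of $e_j$ alone, so the $r_j$ are independent and

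$$E\Big\|\sum_jr_j-\beta_n\Big\|_1^2\le q\sum_jE\|r_j\|^2\le Cn\epsilon q^2.$$

By Lemma 2, $D_n=\sum_jr_j$ outside an event of probability at most $Cn\epsilon q$. Markov's inequality now yields (4).

If $\rho_j$ is even, replacing $e_j$ by $-e_j$ replaces $F(\theta)$ by $F(-\theta)$, and hence $r_j$ by $-r_j$. For symmetric errors it follows that $Er_j=0$. $\square$

### S.3 Proof of Proposition 1

Equation (5) reduces to $A^T\phi_j(x_j-\mu-A\tilde\xi_j)=0$, which characterizes the minimizers of the convex robust criterion. Rescaling $\rho_j$ does not change these minimizers. By Lemma 2 for the rescaled losses, all $n$ criteria have unique minimizers with probability at least $1-Cn\epsilon q$. On that event $\tilde\xi_j=\hat\xi_j$ for every $j$. $\square$
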